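# Beyond Every Fixed-Order Relaxation: A Density Gap in Planar Sensor Network Localization with Link Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that Schatten quasi-norm minimization localizes sparse sensor networks on which semidefinite relaxation fails. We prove such an advantage for Poisson networks in the plane, when each pair within radio range reports its exact distance independently with a probability bounded away from 0 and 1.

There is a critical density $\lambda_c$. Below it, the data determine only $o(n)$ of the $n$ sensors. Above it, an algorithm that globally minimizes the Schatten quasi-norm on subnetworks of bounded size localizes a positive fraction of the sensors, up to an isometry, in $O(n)$ real-number operations.

Our main result is that no fixed order of the Lasserre hierarchy reaches this threshold. For every $k$ there is $\delta_k>0$ such that, at densities below $\lambda_c+\delta_k$, the feasible set of the order-$k$ relaxation fixes only $o(n)$ sensors, even with $o(n)$ anchors. This includes the relaxation of Biswas and Ye. Every density above $\lambda_c$ is, however, reached by some finite order. All these statements hold with high probability.

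# Chapter 1. Introduction

## 1.1 Background and motivation

Sensor Network Localization (SNL) asks for the positions of sensors, given some of their pairwise distances. It is NP-hard [28], and the standard remedy is the semidefinite relaxation of Biswas and Ye [5]. So and Ye [30] showed that this relaxation is exact precisely when the realization is unique in all dimensions. Stronger relaxations come from the Lasserre hierarchy [24], which Nie [27] applied to SNL.

Ji et al. [21] and Sze [31] proposed to penalize the rank by a non-convex Schatten quasi-norm. Sze's simulations show the largest gains on sparse random networks, but no recovery theorem explains them. This raises a basic question. Is there a range of densities in which a tractable non-convex method localizes a random network and convex relaxation does not?

Published guarantees for random geometric networks [2, 20, 29] concern average degrees of order at least $\log n$, where convex relaxation already works. Individual frameworks that defeat the semidefinite relaxation are known [30, 9], but they do not show that its critical density is too high. Non-convex landscapes have been analyzed for complete graphs [10]. At constant degree, Holroyd [17, 18] studied rigidity percolation on lattices. El Alaoui and Montanari [12] showed that local algorithms are nearly optimal for discrete estimation on amenable graphs when a positive fraction of the labels is revealed. Neither line of work treats relaxations of SNL.

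We answer the question for networks with independent link failures, a sampling feature also used in [4]. For every fixed order of the Lasserre hierarchy, there is an interval of densities on which the relaxation fixes $o(n)$ sensors while a linear-time Schatten method localizes a positive fraction (Theorem 2.1).

The scope is as follows. Distances are exact and the dimension is two. The lower bound needs a positive failure probability, and it concerns the feasible set of a relaxation, as in [30]. The algorithm uses global minimizers on bounded subnetworks, rather than the critical points computed in [31]; any exact solver for such subnetworks could replace this step. The constants are not explicit.

Chapter 2 gives the model and the theorem. Chapter 3 analyzes the algorithm, and Chapter 4 proves the lower bounds.

## 1.2 Preliminaries

### 1.2.1 Basic Notation

Write $\Lambda_r=[-r,r]^2$. A *network* is a graph whose vertices, the sensors, form a locally finite subset of $\mathbb R^2$, and whose edges have length at most 1. The subnetwork of $N$ induced by $X$ is $N[X]$. All networks are generic, meaning that their coordinates are algebraically independent after a translation. For our random networks this holds almost surely.

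Constants $c,C$ may depend on the link probabilities, on the order $k$, and on a compact range of densities.

### 1.2.2 Rigidity in the Plane

For a vector field $u$ on the sensors, the *strain* of a pair $\{x,y\}$ is $(u_x-u_y)\cdot(x-y)$. A *flex* has zero strain on every edge. A *trivial motion* is an infinitesimal isometry of the plane; it is zero if it vanishes at two points.

A set is *linked* if every flex agrees on it with a trivial motion. Equivalently, every flex has zero strain on all its pairs. A finite graph is *rigid* if its vertex set is linked. We use these standard facts about generic planar frameworks [15].

- Linear dependencies among strains depend only on the graph.
- Every flex extends to a new vertex having at most two edges.
- A vertex with two edges to a linked set can be added to that set.
- Two linked sets sharing two vertices have a linked union.
- In a finite graph, a maximal linked set induces a rigid subgraph.

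Divide a rectangle with integer corners into cells of side $1/10$. A *plate* has one sensor in each cell, with edges between sensors whose cells touch. It is rigid. Another sensor in the rectangle is *attached* if it is joined to the plate sensors of its own cell and of one adjacent cell, chosen by a fixed rule.

A pair in a finite network is *firm* if it remains linked after the deletion of any set of at most two other sensors.

**Lemma 1.1.** *A firm pair has the same distance in all planar realizations with the given edge lengths.*

*Proof.* We use a theorem of Jackson, Jordán and Szabadka [19]: the conclusion holds for a pair joined by three internally disjoint paths in a generic framework whose rigidity matroid is connected. (See [22] for the full characterization.)

Let $\{x,y\}$ be firm and not an edge, with strain functional $\rho$. The span of the edge strains is the direct sum of the spans for the connected components $H_i$ of the rigidity matroid. So $\rho=\sum\rho_i$ uniquely.

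Let $F$ be any set of at most two other vertices. By firmness and uniqueness, $\rho_i$ lies in the span for $H_i-F$. Thus $\rho_i$ involves only $x$ and $y$. Since it annihilates trivial motions, it is a multiple of $\rho$.

Choose $i$ with $\rho_i\ne0$. Then $x$ and $y$ are connected in $H_i-F$ for every $F$. Menger's theorem gives the three paths in $H_i$. ∎

### 1.2.3 Percolation Tools

We use the Mecke, Margulis–Russo and Harris–FKG theorems for Poisson processes [25], and two results on bond percolation on $\mathbb Z^2$.

- **Domination [26].** A process with a fixed range of dependence and marginals close enough to 1 dominates Bernoulli percolation with parameter $0.9$.
- **Crossings [23].** Let $\mathcal C(a,b)$ be the event of a horizontal open crossing of $[-a,a]\times[-b,b]$. For each $\rho\ge1$ there is an increasing homeomorphism $\psi_\rho$ of $[0,1]$ such that $\mathbb P(\mathcal C(\rho m,m))\ge\psi_\rho(\mathbb P(\mathcal C(m,\rho m)))$ for every positively associated process invariant under the lattice symmetries.

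The next lemma combines the arguments of [7] and [32].

**Lemma 1.2.** *Let $f\in[0,1]$ be a function of countably many independent variables $\xi_z$. Suppose $f_z^-\le f\le f_z^+$, where $f_z^\pm$ do not depend on $\xi_z$ and $\mathbb E(f_z^+-f_z^-)\le I_z\le\eta\le1$. Then*
$$\operatorname{Var}f\le \frac{C\sum_z I_z}{\log(e/\eta)}.$$

*Proof.* By taking conditional expectations, we may assume that there are finitely many variables, each uniform on $[0,1]$. Rearrange $f$ increasingly in each variable in turn. Rearrangement preserves distributions and order, so it preserves the variance and the hypothesis.

Flipping the $l$-th binary digit of $\xi_z$ from 0 to 1 now increases $f$ by some $D\in[0,1]$ with $\mathbb ED\le2^{1-l}I_z$. Talagrand's inequality [32, Theorem 1.5] bounds the variance by a constant times the sum, over all digits, of
$$\frac{\|D\|_2^2}{\log(e\|D\|_2/\|D\|_1)}\le \frac{2\,\mathbb ED}{\log(e/\mathbb ED)}.$$
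Summing proves the claim. ∎

# Chapter 2. The Sensor Network Localization Problem

## 2.1 Problem Statement

Fix $q_0>0$ and a measurable function $q:[0,1]\to[q_0,1-q_0]$. The sensors form a Poisson process of density $\lambda$ in the plane. Each pair at distance $d\le1$ is an edge independently with probability $q(d)$. Call this network $G=G(\lambda)$.

The instance is $G_L=G[\Lambda_L]$, which has $n\sim4\lambda L^2$ sensors. We are given its graph, its edge lengths, and the positions of a possibly empty set of anchors. The unknowns $z_v\in\mathbb R^2$ must satisfy
$$\|z_u-z_v\|^2=d_{uv}^2\quad\text{for edges }uv,\qquad z_a=a\quad\text{for anchors }a.\tag{2.1}$$
The data *determine* a sensor $v$ if every solution has $z_v=v$. "With high probability" (w.h.p.) refers to $L\to\infty$.

## 2.2 Semidefinite Relaxations

A feasible point of the *order-$k$ Lasserre relaxation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $z$ of degree at most $2k$ such that:

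- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le k$;
- $\tilde{\mathbb E}[hg]=0$ for each equation $h=0$ of (2.1), whenever $\deg hg\le2k$.

The relaxation *determines* $v$ if every feasible point has $\tilde{\mathbb E}\|z_v-v\|^2=0$.

For any feasible point, $X_v=\tilde{\mathbb E}z_v$ and $Y_{uv}=\tilde{\mathbb E}\langle z_u,z_v\rangle$ are feasible for the Biswas–Ye relaxation. Hence our lower bounds apply to that relaxation too.

## 2.3 Schatten p–regularized SDP

For a finite connected subnetwork $G[W]$, consider the anchor-free model of [31], centered at the origin:
$$\min\ \sum_i\sigma_i(Y)^p\quad\text{s.t.}\quad Y_{uu}+Y_{vv}-2Y_{uv}=d_{uv}^2\ \text{ for edges }uv,\quad Y\mathbf 1=0,\quad Y\succeq0.\tag{2.2}$$
Here $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues. The following is a matrix analogue of [14].

**Lemma 2.1.** *For all sufficiently small $p>0$, depending on the instance, every minimizer of (2.2) has rank at most two.*

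*Proof.* The feasible set $\mathcal F$ is compact and semialgebraic. Let $d\le2$ be its minimum rank, and let $\mathcal F_d$ be its subset of rank $d$. By compactness, $\sigma_d$ is bounded below on $\mathcal F$. The Łojasiewicz inequality [6] gives $\operatorname{dist}(Y,\mathcal F_d)\le C\sigma_{d+1}(Y)^\alpha$ on $\mathcal F$ for some $\alpha>0$.

Compare a minimizer $Y$ with a nearest point $Y'\in\mathcal F_d$:
$$\sigma_{d+1}(Y)^p\le\sum_{i\le d}\big(\sigma_i(Y')^p-\sigma_i(Y)^p\big)\le Cp\,\sigma_{d+1}(Y)^\alpha .$$
Since $\sigma_{d+1}$ is bounded, this forces $\sigma_{d+1}(Y)=0$ for small $p$. ∎

## 2.4 The Critical Density

**Definition 2.1.** A sensor is *pinned* if every finitely supported flex vanishes at it. Let $P$ be the set of pinned sensors of $G$. Define $\lambda_c$ as the infimum of the densities at which $P\neq\emptyset$ with positive probability.

Adding sensors or edges can only enlarge $P$. By ergodicity, $P$ has positive density almost surely when $\lambda>\lambda_c$.

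**Lemma 2.2.** *The network $G[P]$ has no nonzero finitely supported flex. In particular, all its connected components are infinite.*

*Proof.* Let $P_R$ consist of the sensors at which every flex supported in $\Lambda_R$ vanishes. These sets decrease to $P$.

Take a box containing $\Lambda_{R+1}$ and at least two sensors outside $\Lambda_R$. Join all its sensors outside $\Lambda_R$ into a clique. The part of $P_R$ in this box is the maximal linked set containing the clique, so it induces a rigid graph. Hence $G[P_R]$ has no nonzero flex supported in $\Lambda_R$.

Let $u$ be a finitely supported flex of $G[P]$. For large $R$, the sets $P_R$ and $P$ agree on all neighbors of its support. So $u$ extends by zero to a flex of $G[P_R]$, and $u=0$. Finally, a finite component could be translated. ∎

It follows that $\lambda_c>0$, since at low density $G$ has no infinite component. Also $\lambda_c<\infty$. Indeed, at high density two adjacent cells of side $1/10$ contain many sensors each and induce a rigid graph with probability close to 1, because dense random graphs are rigid [33]. Domination gives an infinite chain of such pairs, and its sensors are pinned.

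**Theorem 2.1.** *In the model of Section 2.1, the following hold w.h.p.*

1. *If $\lambda<\lambda_c$, then for every set of $o(n)$ anchors the data determine only $o(n)$ sensors.*
2. *If $\lambda>\lambda_c$, there are $r$ and $c>0$ such that Algorithm 1, with $p=1/r$ and no anchors, returns the exact positions of at least $cn$ sensors up to one isometry. It uses $O(n)$ real-number operations.*
3. *For every $k\ge1$ there is $\delta_k>0$ such that, if $\lambda<\lambda_c+\delta_k$, then for every set of $o(n)$ anchors the order-$k$ relaxation determines only $o(n)$ sensors.*
4. *If $\lambda>\lambda_c$, there are $k$ and $c>0$ such that, with $\lceil\log n\rceil$ uniformly random anchors, the order-$k$ relaxation determines at least $cn$ sensors.*

A real-number operation is an arithmetic operation, a comparison, or the extraction of a real root of a polynomial of bounded degree. In parts 1 and 3, the anchors may be chosen after seeing the network.

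With the anchors of part 4, the output of part 2 contains three anchors w.h.p., which removes the isometry. Parts 2 and 3 therefore separate the two methods on the same input, for all $\lambda\in(\lambda_c,\lambda_c+\delta_k)$.

## 2.5 Local Modification

Both of the next two chapters need an estimate in the style of Aizenman and Grimmett [1]; see [13] for continuum versions. We allow two optional features. A network may have a *root*, an extra sensor at the origin that is never removed. Its sensors may also carry independent marks, each *on* with probability $s\in[1/4,3/4]$.

For $z\in\mathbb Z^2$ and $j\ge1$, let $B_j=z+\Lambda_{5j}$ and $B_j'=z+\Lambda_{5j+1}$. Define two modifications of a network $N$.

- $N_j^-$ is obtained by removing the sensors in $B_j$.
- $N_j^+$ is obtained from $N_j^-$ by inserting a plate on $B_j'$, attaching every other sensor in $B_j'$ to it, and switching on all marks in $B_{j+1}$.

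We consider events $A$ for which the positions of the plate sensors within their cells do not matter, and such that, for every network,
$$N_j^-\in A\ \Longrightarrow\ N\in A\ \Longrightarrow\ N_j^+\in A.\tag{2.3}$$
Let $\mathrm{Piv}_j(z)$ be the event that $N_j^+\in A$ and $N_j^-\notin A$.

A *cheap modification* changes marks in $B_{j+1}$ and inserts sensors in $z+\Lambda_{5j+2}$, at most $C$ in any unit disk. The inserted sensors have prescribed edges. Each may be placed anywhere in a prescribed region of area at least $1/C$, which may depend on earlier insertions.

**Lemma 2.3.** *Call certain sensors witnesses, and let $I(B)$ be their expected number in $B$. Suppose that, on each $\mathrm{Piv}_j(z)$, a cheap modification of $N_j^-$ produces a witness in $B_{j+1}$. Then*
$$\sum_z\mathbb P(\mathrm{Piv}_1(z))\le C\,I(\mathbb R^2).$$

*Proof.* Let $E_j$ be the event that $B_{j+1}\setminus B_j$ contains at most $j^2$ sensors. This region has area $O(j)$, so $\varepsilon_j=\mathbb P(E_j^c)\le e^{-j^2}$ for large $j$.

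The event $\mathrm{Piv}_j\cap E_j$ is independent of the sensors in $B_j$. Requiring $B_j$ to be empty therefore costs a factor $e^{-Cj^2}$.

The modification inserts $O(j^2)$ sensors. It prescribes $O(j^2)$ marks and edge indicators, since every sensor is within range of boundedly many inserted ones. Each prescription has probability bounded below. In the resulting network, there are at most $(Cj^2)^{Cj^2}$ choices for the inserted sensors and the former marks. The multivariate Mecke formula gives
$$\mathbb P(\mathrm{Piv}_j\cap E_j)\le e^{Cj^2\log(2j)}I(B_{j+1}).$$

Applying (2.3) at scale $j+1$ to $N_j^\pm$ shows that $\mathrm{Piv}_j\subset\mathrm{Piv}_{j+1}$. The latter event is independent of $E_j$. Hence
$$\mathbb P(\mathrm{Piv}_j)\le e^{Cj^2\log(2j)}I(B_{j+1})+\varepsilon_j\,\mathbb P(\mathrm{Piv}_{j+1}).$$
Iterate, and sum over $z$. The result is finite times $I(\mathbb R^2)$, because $\prod_{i<j}\varepsilon_i\le Ce^{-cj^3}$ and each point lies in $O(j^2)$ of the boxes $B_{j+1}$. ∎

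# Chapter 3. The Window Algorithm

## 3.1 Algorithm Architecture

We solve small subnetworks and register them, as in patch-based methods such as [8]. Firmness, which depends only on the graph, tells us which computed distances can be trusted.

**Algorithm 1** (parameter $r$, with $p=1/r$).

1. For every connected set $W$ of at most $r$ sensors, compute a global minimizer of (2.2). If its rank is at most two, factor it into a planar realization. Otherwise discard $W$.
2. For each retained $W$, join two triangles of $G[W]$ if all pairs in their union are firm in $G[W]$. Record the computed shape of the union.
3. In each connected component of the resulting graph on triangles, place one triangle and propagate positions along a spanning tree.
4. Return a component covering the most sensors.

By Lemma 1.1, every recorded shape is correct. Triangles are nondegenerate, so the output is always correct up to an isometry. The work is to show that it is large.

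Fix densities $\lambda_c<\lambda_0<\lambda_1<\lambda_2<\lambda_3<\lambda$, and couple the networks by thinning.

## 3.2 Crossings by Pinned Sensors

Call $z\in\mathbb Z^2$ *occupied* if $z+\Lambda_2$ contains a pinned sensor. A lattice bond is *open* if both its ends are occupied. This process is invariant under the lattice symmetries. It is positively associated, by Harris' inequality for the edges followed by that for the Poisson process.

**Lemma 3.1.** *At density $\lambda_1$, we have $\mathbb P(\mathcal C(12m,6m))\ge1-C(\log m)^{-5}$.*

*Proof.* At density $\lambda_0$, the box $\Lambda_m$ contains a pinned sensor with probability tending to 1. By Lemma 2.2 it then meets an infinite open path. This path crosses one of four rectangles of size $2m\times6m$ in the short direction. Positive association and symmetry give $\mathbb P(\mathcal C(m,3m))\to1$. The crossing theorem then gives $\mathbb P(\mathcal C(17m,m))\to1$.

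For $0\le i\le5$, put $A_i=\mathcal C((17-i)m,(1+i)m)$ and $g_i(\nu)=\mathbb P_\nu(A_i^c)$. For large $m$, all $g_i(\nu)$ with $\nu\ge\lambda_0$ are at most $1/2$.

We check (2.3) for $A_i$. The first implication is monotonicity. For the second, insert the plate and attach all sensors in $B_j'$. Removing the original sensors of $B_j$ then changes no other sensor's pinned status, since flexes extend by the motion of the plate. If a removed sensor was pinned, so was one of its neighbors, by Lemma 2.2. The plate is then pinned, and it occupies every site that the removed sensor occupied.

Call a sensor a witness if its removal destroys $A_i$. On $\mathrm{Piv}_j$, insert the plate sensors one at a time, with their edges, until $A_i$ first holds. The last one is a witness. By Lemma 2.3,
$$\pi:=\sum_z\mathbb P_\nu(\mathrm{Piv}_1(z))\le C\,I(\mathbb R^2)\le-Cg_i'(\nu)\tag{3.1}$$
wherever the derivative exists. For the last inequality, raise the density only in a bounded region, use the Mecke formula, and let the region grow.

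We now use translations, an idea also found in [11]. Let $f$ be the average of the indicators of the translates of $A_i$ by the points of $\mathbb Z^2\cap\Lambda_m$. If $f>0$, then $A_{i+1}$ holds. Chebyshev's inequality gives $g_{i+1}\le4\operatorname{Var}f$.

Let $\xi_z$ contain the sensors of the unit square at $z$, together with independent arrays of uniform variables deciding their edges within this square and to lexicographically later squares. By (2.3), Lemma 1.2 applies with $\sum_z I_z=\pi$ and $I_z\le\pi/m^2$.

Put $\nu_i=\lambda_0+i(\lambda_1-\lambda_0)/5$. Since $g_i$ is decreasing, some $\nu\in[\nu_i,\nu_{i+1}]$ has $-g_i'(\nu)\le Cg_i(\nu_i)$. At this density, (3.1) and Lemma 1.2 yield
$$g_{i+1}(\nu_{i+1})\le g_{i+1}(\nu)\le \frac{C\,g_i(\nu_i)}{\log m}.$$
Five steps finish the proof. ∎

## 3.3 Rigidity within a Window

From now on in this chapter, $P$ is the pinned set of $G(\lambda_1)$. Its definition involves the whole plane. We show that a slightly higher density makes it linked locally. The argument adapts the sprinkling scheme of Benjamini and Tassion [3], with a dimension in place of a count of clusters.

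**Proposition 3.1.** *Let $w=12m$, $J=\lceil(\log m)^2\rceil$ and $\ell=Jw$. With probability tending to 1 as $m\to\infty$, the set $P\cap\Lambda_\ell$ is linked in $G(\lambda_2)[\Lambda_{4\ell}]$.*

*Proof.* There are $O(J^2)$ rectangles of size $2w\times w$ or $w\times2w$ in $\Lambda_{4\ell}$ with corners in $w\mathbb Z^2$. By Lemma 3.1, with probability tending to 1 all are crossed in the long direction. Condition on such a $G(\lambda_1)$. Gluing the crossings gives open circuits $\gamma_1,\dots,\gamma_J$ around $\Lambda_\ell$, with $\gamma_j$ between the boundaries of $\Lambda_{\ell+(2j-1)w}$ and $\Lambda_{\ell+2jw}$.

Put $T_z=P\cap(z+\Lambda_4)$. Let $V$ be the flex space of $G(\lambda_1)[P\cap\Lambda_{4\ell}]$. For $u\in V$, let $S_j(u)$ list the strains of all pairs contained in some $T_z$ with $z\in\gamma_j$.

*Claim: if $S_j(u)=0$, then $u$ agrees with a single trivial motion on all sensors of $P$ inside $\gamma_j$.*

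By Lemma 2.2, a pinned sensor has a pinned neighbor. So consecutive sets $T_z$ along $\gamma_j$ share two sensors, and $u$ is one trivial motion on their union. Subtract that motion. Then $u$ vanishes within distance 1 of $\gamma_j$. Setting it to zero outside $\gamma_j$ gives a finitely supported flex of $G(\lambda_1)[P]$, which is zero by Lemma 2.2. This proves the claim. In particular, $\ker S_j\subset\ker S_{j-1}$.

Call a pair in $T_z$ *sealed* if the sensors added between $\lambda_1$ and $\lambda_2$ contain a plate on $z+\Lambda_4$ to which both its members are attached. This has probability at least some $\kappa>0$, independent of $m$. Different circuits use disjoint regions, so their seals are independent.

Let $V_j\subset V$ consist of the flexes with zero strain on all sealed pairs of $\gamma_j,\dots,\gamma_J$. Put $V_{J+1}=V$ and
$$d_j=\dim S_j(V_{j+1}),\qquad d_j'=\dim S_j(V_j).$$
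The claim gives $d_{j-1}\le d_j'$.

Given the seals on the outer circuits, choose $d_j$ pairs whose strains are coordinates on $S_j(V_{j+1})$. Then $d_j'$ is at most the number of these pairs that are not sealed. Its conditional expectation is therefore at most $(1-\kappa)d_j$. Iterating,
$$\mathbb E\big[d_1'\mid G(\lambda_1)\big]\le2(1-\kappa)^J|P\cap\Lambda_{4\ell}|.$$
Since $(1-\kappa)^J\ell^2\to0$, we have $d_1'=0$ with probability tending to 1. Every flex of $G(\lambda_2)[\Lambda_{4\ell}]$ restricts to an element of $V_1$, so the claim completes the proof. ∎

## 3.4 Correctness and Complexity Analysis

**Proof of Theorem 2.1, part 2.** Divide the plane into boxes of side $\ell$. Within each box, take a fixed packing by integer squares of side $K$, called tiles. The *seed layer* consists of the sensors added between $\lambda_3$ and $\lambda$.

A *seed* in a tile consists of three seed-layer sensors in each cell of side $1/10$, with all edges present between equal or touching cells. It remains rigid after any two deletions. In each box $Q$ that has a seed, select one, and a triangle $\tau_Q$ in it, by a fixed rule using only the seed layer in $Q$. For fixed $K$, a seed exists with probability tending to 1 as $\ell\to\infty$.

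For adjacent boxes $Q,Q'$, their *window* is the translate of $\Lambda_{4\ell}$ centered on $Q\cup Q'$. Suppose both have seeds. Call a set $X$ of sensors outside the seed layer *adequate* if it contains two sensors in each selected tile such that:

- each of the four has at least four edges to the seed of its tile;
- the four are linked in the subnetwork induced by $X$ in the window.

The selected tiles are independent of $P$. The number of sensors of $P$ in a tile tends to infinity in probability as $K\to\infty$. Each has four edges to the seed with conditionally independent probability at least $q_0^4$. So, given $\varepsilon>0$, we can choose $K$ and then, by Proposition 3.1, $\ell$ such that both seeds exist and $G(\lambda_2)$ is adequate with probability at least $1-\varepsilon$.

If deleting at most two sensors makes $G(\lambda_3)$ inadequate, then thinning to $G(\lambda_2)$ removes those sensors with probability at least $(1-\lambda_2/\lambda_3)^2$. Thus, with probability at least $1-\varepsilon-\varepsilon(1-\lambda_2/\lambda_3)^{-2}$, both seeds exist and $G(\lambda_3)$ stays adequate after any two deletions.

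On this event, delete any two sensors of $G(\lambda)$. Each seed remains rigid, and each of the four sensors given by adequacy keeps two edges to its seed. The remaining sensors of the two seeds are therefore linked together. Hence all pairs in $\tau_Q\cup\tau_{Q'}$ are firm in the window.

Call the bond $QQ'$ *good* if these pairs are firm in the window, their connected component $W$ in the window has at most $r$ sensors, and all minimizers of (2.2) on $W$ with $p=1/r$ have rank at most two. By Lemma 2.1, choosing $\varepsilon$ small and then $r$ large makes a bond good with probability as close to 1 as we wish.

On the lattice of boxes, the range of dependence is an absolute constant. The good bonds therefore dominate Bernoulli percolation with parameter $0.9$. So w.h.p. the good bonds whose windows lie in $\Lambda_L$ have a cluster containing a positive fraction of the boxes. Algorithm 1 joins all their triangles, and its output has at least $cn$ sensors.

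For $p=1/r$, each problem (2.2) is semialgebraic of bounded size. Cylindrical decomposition [6] solves it in boundedly many operations. The total work is thus proportional to the number of connected sets of at most $r+1$ sensors. By the ergodic theorem this is $O(n)$ w.h.p. ∎

**Proof of Theorem 2.1, part 4.** Consider a good bond. Every affine dependency among the true points of $\tau_Q\cup\tau_{Q'}$ holds in every planar realization of $W$, by Lemma 1.1. Let $f$ be one coordinate of such a dependency, a linear form in $z$.

By the real Nullstellensatz [6], $f^{2t}$ plus a sum of squares lies in the ideal of the edge equations of $W$, for some $t\ge1$. For large $k$, every feasible point therefore has $\tilde{\mathbb E}f^{2t}=0$. Repeated use of the Cauchy–Schwarz inequality gives $\tilde{\mathbb E}f^2=0$.

Add to the definition of a good bond that order $k$ suffices for these certificates, for a basis of the dependencies. For large $k$, the preceding percolation argument still applies.

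The affine functions $f$ with $\tilde{\mathbb E}f^2=0$ form a vector space. Propagating barycentric coordinates along good bonds shows that it contains all affine dependencies among the triangles of the large cluster. W.h.p. three of their sensors are anchors. The space then contains both coordinates of $z_v-v$ for every sensor $v$ of those triangles. ∎

# Chapter 4. The Gap of Convex Relaxation

Fix $k$. We construct a rigid subnetwork whose rigidity the order-$k$ relaxation cannot use. We then show that deleting such subnetworks strictly raises the critical density.

## 4.1 Fans

Choose $T$ with $2^T>8k$, and let $M=(k+1)^2T+1$.

**Definition 4.1.** A *fan* has distinct sensors $o,v_0,\dots,v_{M+1}$, with edges $ov_j$ for all $j$ and $v_{j-1}v_j$ for $1\le j\le M+1$. Its *terminals* are the hub $o$ and the ends $v_0,v_{M+1}$. The other sensors are *inner*. Write $r_j=\|v_j-o\|$, and let $\alpha_j$ be the angle at $o$ between $v_{j-1}$ and $v_j$. We require that:

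1. every inner sensor has degree three in the whole network;
2. $0.01<r_j<0.011$ for inner sensors, and $r_0,r_{M+1}>0.02$;
3. $(\alpha_2,\dots,\alpha_M)$ lies within $\eta_k$ of the sequence $(\pi/2,\pi/4,\dots,\pi/2^T)$ repeated $(k+1)^2$ times.

The constant $\eta_k>0$ is chosen in the next proof.

A fan is rigid, so the angle between its two end spokes can take only finitely many values. These are signed sums of the $\alpha_j$, as in the classical reductions from Partition [28]. The next lemma is in the spirit of Grigoriev's knapsack lower bound [16].

**Lemma 4.1.** *Place the terminals of a fan anywhere, subject only to the lengths $r_0$ and $r_{M+1}$. The equations for its inner sensors then have a feasible point of order $k$.*

*Proof.* Use complex coordinates with the hub at 0. Place the ends at $r_0$ and $r_{M+1}\tau$, where $|\tau|=1$. Write the inner unknowns as $r_j\zeta_j$.

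*Random signs.* Split the indices $2,\dots,M$ into $(k+1)^2$ consecutive *blocks* of length $T$. At the reference angles, the signed sums $\theta=\sum\epsilon_j\alpha_j$ of a block are $2^T$ equally spaced points of the circle. The vectors $(\cos t\theta,\sin t\theta)_{1\le t\le4k}$ have mean zero and affinely span $\mathbb R^{8k}$. So zero is interior to their convex hull, and it remains so if $\eta_k$ is small. Each block thus has a distribution on its signs with
$$\mathbb Ee^{it\theta}=0\qquad(1\le|t|\le4k).\tag{4.1}$$
Append index 1 to the first block and index $M+1$ to the last, both with sign $+1$. This preserves (4.1). Take the blocks to be independent.

Set $\Theta_j=\sum_{l\le j}\epsilon_l\alpha_l$ and $\Theta=\Theta_{M+1}$. View a polynomial $F$ in $\zeta,\bar\zeta$ as a random variable by substituting $\zeta_j=e^{i\Theta_j}$. Define
$$\tilde{\mathbb E}F=\sum_{|t|\le2k}\tau^t\,\mathbb E\big[Fe^{-it\Theta}\big].\tag{4.2}$$
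This is real on real polynomials, and $\tilde{\mathbb E}1=1$ by (4.1).

A monomial of degree $D$ becomes $\prod_l e^{ic_l\epsilon_l\alpha_l}$, where $|c_l|\le D$ and the sequence $(c_l)$ changes value at most $D$ times. Among any $D+1$ blocks, $c_l$ is therefore constant on one. By (4.1),
$$\mathbb E\big[Fe^{-it\Theta}\big]=0\quad\text{if }\deg F\le2k-1\text{ and }|t|\in\{2k,2k+1\}.\tag{4.3}$$

*Equations.* All edge equations except that of $v_Mv_{M+1}$ hold for every choice of signs. Given $|\zeta_M|=1$, this last equation reads
$$\bar\tau\zeta_M+\tau\bar\zeta_M=2\cos\alpha_{M+1}.$$
Multiply it by a polynomial of degree at most $2k-2$ and apply (4.2). By (4.3), we may shift the summation index by one. This replaces $\tau$ by $e^{i\Theta}$ in the equation, after which it holds for every choice of signs.

*Positivity.* Collect the blocks into $k+1$ consecutive *groups* of $k+1$ blocks. The $L^2$ space of the signs is a tensor product over the groups. Let $\chi_g$ be the exponential of $i$ times the signed angle sum of group $g$, and let $U$ be multiplication by $e^{i\Theta}=\prod_g\chi_g$.

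In the factor $g$, let $\Pi_{g,c}$ be the projection onto $\chi_g^c$. By (4.1), these vectors are orthonormal for $|c|\le k$. Put $\Pi_g^\perp=1-\sum_{|c|\le k}\Pi_{g,c}$.

Let $\mu=\prod_g\mu_g$ be a monomial of degree at most $k$. It has two properties.

(a) On some group the coefficients $c_l$ are constant, so $\Pi_g^\perp\mu_g=0$ for that group.

(b) Every group has a block on which $c_l$ is constant. So $\mu_g\perp\chi_g^e$ for $k<|e|\le3k$, and hence $\Pi_g^\perp\mu_g\perp\chi_g^e$ for all $|e|\le3k$.

Now let $\deg f\le k$. By (a),
$$f=\sum_g\sum_{|c|\le k}f_{g,c},\qquad f_{g,c}=\Pi_1^\perp\cdots\Pi_{g-1}^\perp\Pi_{g,c}f .$$
With $\langle f,h\rangle=\mathbb E f\bar h$, we have $\tilde{\mathbb E}|f|^2=\sum_{|t|\le2k}\tau^t\langle f,U^tf\rangle$.

The factor of $U^tf_{g,c}$ in group $g$ is $\chi_g^{c+t}$, with $|c+t|\le3k$. By (b), it is orthogonal to $f_{g',c'}$ for every $g'>g$. So all terms involving two different groups vanish. Within one group, (4.1) shows that $\langle f_{g,c},U^tf_{g,c'}\rangle=0$ unless $t=c-c'$. Therefore
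$$\tilde{\mathbb E}|f|^2=\sum_g\Big\|\sum_{|c|\le k}\tau^cU^{-c}f_{g,c}\Big\|^2\ge0.\qquad∎$$

Fans do not interfere with each other. The hub is the only neighbor of an inner sensor that is adjacent to both its other neighbors. Given the hub, condition 2 identifies the inner path. Thus distinct fans have disjoint inner sets.

Moreover, no terminal is inner in another fan. A hub has degree greater than three. If $v_0$ were inner, its own hub would be adjacent to $v_1$ and have large degree, so it would be $o$. This contradicts condition 2. The same holds for $v_{M+1}$.

## 4.2 Deleting Fans

Add a root and independent marks as in Section 2.5, and fix an integer $R\ge1$. A fan is *off* if:

- all its inner sensors lie in $\Lambda_R$ and none is the root; and
- its lexicographically first inner sensor is marked off.

The *reduced network* is obtained by deleting the inner sensors of all off fans.

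Let $A_R$ be the event that every flex of the reduced network supported in $\Lambda_R$ vanishes at the root. Write $\theta_R(\lambda,s)=\mathbb P(A_R)$. This event depends only on the network in $\Lambda_{R+1}$. By the Mecke formula and the definition of $\lambda_c$,
$$\theta_R(\lambda,1)\to0\quad\text{as }R\to\infty,\qquad\text{for }\lambda<\lambda_c.\tag{4.4}$$

**Lemma 4.2.** *The event $A_R$ is preserved by switching marks on and by adding sensors with their edges. It satisfies (2.3).*

*Proof.* The statement about marks is clear.

Let $N$ be an induced subnetwork of $N'$, and take a flex of the reduced $N'$ supported in $\Lambda_R$. To obtain a flex of the reduced $N$, we must extend it to inner sensors that are deleted in $N'$ but not in $N$. These belong to off fans of $N'$ that have a sensor missing from $N$.

If the hub is missing, the inner sensors have degree at most two in $N$. Otherwise, order them from the two ends towards the missing rim sensors. In both cases each has at most two earlier neighbors, so the flex extends. Its value at the root is unchanged. This proves monotonicity and the first implication of (2.3).

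For the second implication, insert the plate in $N$, attach all sensors in $B_j'$, and switch on the marks in $B_{j+1}$. This preserves $A_R$. All sensors of any fan that is still off are at distance greater than 2 from $B_j$. Removing the original sensors of $B_j$ therefore leaves the off fans unchanged.

Flexes extend to the removed sensors by the trivial motion of the plate. If one of them lies outside $\Lambda_R$, then so do two plate sensors, and that motion is zero. Hence the removal preserves $A_R$. ∎

**Proposition 4.1.** *There is $\delta_k>0$ such that $\theta_R(\lambda_c+\delta_k,1/4)\to0$ as $R\to\infty$.*

*Proof.* Let $\lambda\in[\lambda_c/2,2\lambda_c]$ and $s\in[1/4,3/4]$. Call a sensor a witness if its mark is pivotal for $A_R$. Russo's formula gives $\partial_s\theta_R=I(\mathbb R^2)$. The Poisson version of that formula and (2.3) give
$$\partial_\lambda\theta_R\le\sum_z\mathbb P(\mathrm{Piv}_1(z)).$$

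We verify the hypothesis of Lemma 2.3. On $\mathrm{Piv}_j(z)$, pass from $N_j^-$ to $N_j^+$ in three stages:

1. Switch on the marks in $B_{j+1}$, one at a time.
2. Insert the plate, with its marks on and only its internal edges.
3. Add the attaching edges, one at a time.

Stop when $A_R$ first holds. If this happens in stage 1, we have a witness. It cannot happen in stage 2. In stages 2 and 3 the off fans do not change.

Suppose it happens on adding an edge $xy$ in stage 3. Then $\|x-y\|\le1/2$. At least one end, say $x$, lies in $\Lambda_R$, since otherwise the edge constrains nothing.

Omit this edge, and insert instead a new fan with ends $x,y$ and no other new edges. Put its hub in $\Lambda_R$, within distance $0.3$ of $x$, and at distance more than $0.02$ from $x$, $y$ and $\partial\Lambda_R$. The available area is bounded below. Given the hub, the inner sensors may range over small disks of fixed radius. All required edges have length less than 1. Switch on all the new marks.

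The fan is rigid and meets the old network only at $x$ and $y$. It therefore constrains the old sensors exactly as the edge $xy$ does, and $A_R$ holds. If its deciding mark is switched off, only a hub of degree two remains. This imposes no constraint, and $A_R$ fails. We have produced a witness by a cheap modification.

Lemma 2.3 now gives $\partial_\lambda\theta_R\le C\,\partial_s\theta_R$, with $C$ independent of $R$. Take $\delta_k=\min\{\lambda_c/2,\,1/(4C)\}$. Then $\theta_R$ is nondecreasing along the segment from $(\lambda_c+\delta_k,1/4)$ to $(\lambda_c-\delta_k,3/4)$. Hence
$$\theta_R(\lambda_c+\delta_k,1/4)\le\theta_R(\lambda_c-\delta_k,1),$$
and (4.4) finishes the proof. ∎

## 4.3 Localizability Result

**Proof of Theorem 2.1, parts 1 and 3.** For part 3, let $\lambda<\lambda_c+\delta_k$ and use auxiliary marks with $s=1/4$. By Lemma 4.2 and Proposition 4.1, $\theta_R(\lambda,s)\to0$.

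Call a sensor $x$ *exceptional* if one of the following holds:

- $A_R$ holds with $x$ as the root and origin;
- $x+\Lambda_{R+1}$ is not contained in $\Lambda_L$;
- $x+\Lambda_R$ contains an anchor.

By the Mecke formula, the expected number of the first kind is $4\lambda L^2\theta_R$. The number of the second kind is $o(n)$ w.h.p. For an anchor set $\mathcal A$, the Cauchy–Schwarz inequality bounds the number of the third kind by
$$\Big(|\mathcal A|\sum_{v\in G_L}\#\{\text{sensors in }v+\Lambda_R\}^2\Big)^{1/2}.$$
For fixed $R$ the sum is $O(n)$ w.h.p., so this bound is $o(n)$ whenever $|\mathcal A|=o(n)$. Letting $L\to\infty$ and then $R\to\infty$, it suffices to show that no other sensor is determined.

Let $x$ be non-exceptional. Its reduced network has a flex supported in $x+\Lambda_R$ that is nonzero at $x$. By genericity, the Jacobian of the squared edge lengths with respect to the sensors in this box has locally constant rank. The flex is therefore tangent to a curve of realizations. We obtain a planar realization of the reduced network that moves $x$ and fixes every sensor outside the box, including all anchors.

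The two end spokes of every deleted fan belong to the reduced network, so their lengths are preserved. Apply Lemma 4.1 to each deleted fan. Their inner variables are disjoint and occur in no other equations.

Take the tensor product of these functionals, and evaluate all other variables at the new realization. The equations of (2.1) are satisfied. Positivity holds because the moment matrix is a principal submatrix of a tensor product of positive semidefinite matrices. This is a feasible point of order $k$ with $\tilde{\mathbb E}\|z_x-x\|^2>0$, which proves part 3.

For part 1, take $s=1$ and use (4.4). No fan is deleted, and the same argument gives an actual solution of (2.1) that moves $x$. ∎

# Chapter 5. Conclusion and Future Works

For planar random networks with exact distances and independent link failures, Schatten minimization on bounded windows works at every density above the threshold for localizability. The Lasserre relaxations approach this threshold as their order grows, but each fixed order misses it by a positive amount.

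Several questions remain. The first is whether the gap persists in the pure unit-disk model, where $q\equiv1$. Our proof needs to insert a fan without creating unwanted edges. The second is whether it persists when a trace or maximum-variance objective selects a point from the feasible set. It would also be valuable to estimate $\delta_k$, to allow noise, and to treat three dimensions, where our use of planar circuits has no direct replacement.

# Bibliography

[1] M. Aizenman and G. Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. *J. Stat. Phys.*, 63, 1991.

[2] J. Aspnes et al. A theory of network localization. *IEEE Trans. Mobile Comput.*, 5, 2006.

[3] I. Benjamini and V. Tassion. Homogenization via sprinkling. arXiv:1505.06069.

[4] P. Biswas, K.-C. Toh and Y. Ye. A distributed SDP approach for large-scale noisy anchor-free graph realization with applications to molecular conformation. *SIAM J. Sci. Comput.*, 30, 2008.

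[5] P. Biswas and Y. Ye. Semidefinite programming for ad hoc wireless sensor network localization. *IPSN*, 2004.

[6] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[7] J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson and N. Linial. The influence of variables in product spaces. *Israel J. Math.*, 77, 1992.

[8] K. N. Chaudhury, Y. Khoo and A. Singer. Large-scale sensor network localization via rigid subnetwork registration. arXiv:1310.8135.

[9] R. Connelly, S. J. Gortler and L. Theran. Generically globally rigid graphs have generic universally rigid frameworks. arXiv:1604.07475.

[10] C. Criscitiello, A. D. McRae, Q. Rebjock and N. Boumal. Sensor network localization has a benign landscape after low-dimensional relaxation. arXiv:2507.15662.

[11] H. Duminil-Copin, A. Raoufi and V. Tassion. A new computation of the critical point for the planar random-cluster model with $q\ge1$. *Ann. Inst. H. Poincaré Probab. Statist.*, 54, 2018.

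[12] A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313.

[13] M. Franceschetti, M. D. Penrose and T. Rosoman. Strict inequalities of critical values in continuum percolation. *J. Stat. Phys.*, 142, 2011.

[14] G. M. Fung and O. L. Mangasarian. Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. *J. Optim. Theory Appl.*, 151, 2011.

[15] J. Graver, B. Servatius and H. Servatius. *Combinatorial Rigidity*. AMS, 1993.

[16] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity*, 10, 2001.

[17] A. E. Holroyd. Existence and uniqueness of infinite components in generic rigidity percolation. *Ann. Appl. Probab.*, 8, 1998.

[18] A. E. Holroyd. Rigidity percolation and boundary conditions. *Ann. Appl. Probab.*, 11, 2001.

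[19] B. Jackson, T. Jordán and Z. Szabadka. Globally linked pairs of vertices in equivalent realizations of graphs. *Discrete Comput. Geom.*, 35, 2006.

[20] A. Javanmard and A. Montanari. Localization from incomplete noisy distance measurements. arXiv:1103.1417.

[21] S. Ji, K.-F. Sze, Z. Zhou, A. M.-C. So and Y. Ye. Beyond convex relaxation: A polynomial-time non-convex optimization approach to network localization. *INFOCOM*, 2013.

[22] T. Jordán and S. Tanigawa. Characterizing globally linked pairs in graphs. arXiv:2603.25428.

[23] L. Köhler-Schindler and V. Tassion. Crossing probabilities for planar percolation. arXiv:2011.04618.

[24] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 11, 2001.

[25] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[26] T. M. Liggett, R. H. Schonmann and A. M. Stacey. Domination by product measures. *Ann. Probab.*, 25, 1997.

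[27] J. Nie. Sum of squares method for sensor network localization. *Comput. Optim. Appl.*, 43, 2009.

[28] J. B. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. *Allerton Conference*, 1979.

[29] D. Shamsi, N. Taheri, Z. Zhu and Y. Ye. On sensor network localization using SDP relaxation. arXiv:1010.2262.

[30] A. M.-C. So and Y. Ye. Theory of semidefinite programming for sensor network localization. *Math. Program.*, 109, 2007.

[31] K. F. Sze. *Sensor Network Localization via Schatten Quasi-Norm Minimization: An Interior-Point Approach*. MPhil thesis, The Chinese University of Hong Kong, 2013.

[32] M. Talagrand. On Russo's approximate zero-one law. *Ann. Probab.*, 22, 1994.

[33] B. Jackson, B. Servatius and H. Servatius. The 2-dimensional rigidity of certain families of graphs. *J. Graph Theory*, 54, 2007.
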